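# Simultaneous confidence sets for dynamic poverty indexes over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Amico, De Blasis and Regnault (2020) gave confidence sets for the dynamic Headcount ratio, Income-gap ratio, Gini index and Sen index of an economy with $N$ agents, for one index at one date. We obtain sets that hold along the trajectory. After a monotone transformation defined by relative entropy, the four indexes satisfy a joint central limit theorem over $m$ separated dates, with error $O\big((\sqrt{\log m}+(\log N)^{3/2})/\sqrt N\big)$ on all rectangles. The resulting bands have asymptotically exact coverage whenever $\log m=o(N)$. No shrinking band exists beyond this range, while the usual symmetric bands generally fail once $\log m$ reaches order $N^{1/3}$. In continuous time, with persistent incomes, the exit time from the band is asymptotically exponential with an explicit rate, on all diverging horizons $e^{o(N)}$. We also correct three of the four variances in the original theorem.

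## 1. Introduction

Since Sen (1976), poverty measurement has combined the number of the poor, the depth of their poverty and the inequality among them. At a single date, the sampling behaviour of the corresponding indexes is well understood. See Bishop, Formby and Zheng (1997) and Davidson (2009) for asymptotic normality, and Sreelakshmi, Suresh and Kattumannil (2026) for empirical likelihood.

Poverty also moves in time. D'Amico and Regnault (2018) let $N$ agents change income class according to independent Markov chains, and showed that the indexes approach deterministic curves as $N$ grows. D'Amico, De Blasis and Regnault (2020), henceforth DDR, stated a central limit theorem for each index at a fixed date (their Proposition 5) and deduced confidence sets around these curves. Such sets do not say for how long the economy remains near its curve.

Three lines of work bear on this question. Functional limit theorems for poverty indexes cover a bounded time interval (Sall and Lo, 2010). High-dimensional central limit theorems cover a growing number $m$ of coordinates, also for U-statistics (Chen, 2018; Imai and Koike, 2025). For bounded sums their optimal error is $(\log m)^{3/2}/\sqrt N$, which requires $\log m=o(N^{1/3})$ (Fang and Koike, 2021; Chernozhukov et al., 2026a). Even with cancelling third moments and a correlation gap, the sharp range is only $\log m=o(N^{1/2})$ (Chernozhukov et al., 2026b). Finally, moderate excursions of finite-dimensional population processes were studied by Barbour (1976) and, on the logarithmic scale, by Pardoux (2020) and Prodhomme (2020).

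Our contribution has two parts. First, we prove a joint central limit theorem for the four indexes in the full range $\log m=o(N)$, with the optimal error $\sqrt{(\log m)/N}$ once $\log m\ge(\log N)^3$. Second, we find the limit law of the exit time in continuous time, including its prefactor, throughout the moderate deviation range. To our knowledge, neither result follows from the works above.

Several ingredients are classical. Tilted confidence limits are due to Efron (1981) and DiCiccio and Romano (1990), and signed roots are standard in likelihood theory (Barndorff-Nielsen, 1986). Zhilova (2015) studies simultaneous likelihood-based sets for many models. Our one-date tail estimate uses Cramér's method and is close to results for U-statistics by Keener, Robinson and Weber (1998) and Borovskikh and Weber (2003). The blocking arguments follow extreme value theory (Leadbetter, Lindgren and Rootzén, 1983). The exit rate has the form found by Pickands (1969) for Gaussian processes and suggested more generally by the heuristic of Aldous (1989).

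Section 2 contains the model and the results. Section 3 evaluates the bands for the Italian parameters of DDR, and Section 4 concludes. The proofs are in the Appendix.

## 2. The stochastic model and simultaneous confidence sets

Let $0<y_{ep}<y_p$ be the extreme poverty line and the poverty line. The income classes are $\mathcal C_1=[0,y_{ep}]$, $\mathcal C_2=(y_{ep},y_p]$ and $\mathcal C_3=(y_p,\infty)$. Agent $h$ has income $Y_h(t)$ and class $C_h(t)$, and $F_i$ is a probability law on $\mathcal C_i$. The assumptions of DDR are as follows.

**A1.** The number $N$ of agents does not change in time.

**A2.** The processes $Y_h$ are independent and identically distributed.

**A3.** $C_h$ is an irreducible Markov chain with generator $\Lambda$, initial law $\mu$ and stationary law $\pi$.

**A4.** Given the path of $C_h$, incomes at distinct dates are independent, and $Y_h(t)$ has law $F_{C_h(t)}$.

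This form of A4 is what the assumption of DDR gives when the Markov property in A3 is understood relative to the history of incomes. We also consider an alternative in which incomes persist.

**A4\*.** $Y_h$ starts from the law $\sum_i\mu_iF_i$ and is a Markov jump process with generator
$$\mathcal Lf(y)=\sum_j\lambda_{ij}\int\big(f(y')-f(y)\big)\,dF_j(y'),\qquad y\in\mathcal C_i,$$
where $\lambda_{ij}=\Lambda_{ij}$ for $i\ne j$ and the rates $\lambda_{ii}\ge0$ are arbitrary.

Unless stated otherwise, we assume A1–A3 and either A4 or A4\*. We take all $\mu_i>0$, which holds after any positive shift of the time origin. We also suppose that $F_1$ and $F_2$ are not both point masses, since the Gini variance could then vanish. As in the theorem of DDR, the parameters are treated as known.

Put $P_p=\sum_ip_iF_i$ and $p(t)=\mu'e^{t\Lambda}$. In both models $Y_h(t)$ has law $P_t:=P_{p(t)}$, which tends to $P_\infty:=P_\pi$. The curve $p(t)$ lies in a compact convex subset $\mathcal P$ of the open simplex.

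We write $Qf=\int f\,dQ$, $\iota(y)=\mathbf 1\{y\le y_p\}$ and $\bar\Phi=1-\Phi$. Positive constants $c,C,\kappa$, and those implicit in $O(\cdot)$, depend only on the model and on the spacing $\eta$ introduced below.

**Definition 1.** For an income law $Q$, let
$$H=Q\iota,\qquad a=\int y\,\iota(y)\,dQ,\qquad d=\iint|x-y|\,\iota(x)\iota(y)\,dQ(x)dQ(y),$$
$$I=1-\frac a{y_pH},\qquad G=\frac d{2Ha},\qquad S=H\big(I+(1-I)G\big).$$
An index is set to zero when its denominator vanishes. For $J\in\{H,I,G,S\}$, put $J_N(t)=J(\hat P_t)$ and $J_\infty(t)=J(P_t)$, where $\hat P_t=N^{-1}\sum_h\delta_{Y_h(t)}$.

These are the dynamic indexes of DDR and their limits. Let $\bar y=a/H$ and $\Delta(y)=H^{-1}\int|y-x|\iota(x)\,dQ(x)$. The influence functions at $Q$ are
$$\begin{aligned}
\psi^H&=\iota-H, &\psi^I&=-\iota\,\frac{y-\bar y}{y_pH},\\
\psi^G&=\iota\,\frac{\Delta(y)-G(y+\bar y)}{\bar yH},\quad &\psi^S&=\iota\Big(1+\frac{\Delta(y)-y-G\bar y}{y_p}\Big)-S.
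\end{aligned}\tag{1}$$
When the index is understood, we write $\psi_Q$, $\psi_t=\psi_{P_t}$ and $\sigma_t^2=P_t\psi_t^2$.

We measure a deviation of an index by the least relative entropy $\mathrm{KL}$ needed to produce it.

**Definition 2.** Let $\mathcal I_t(x)$ be the infimum of $\mathrm{KL}(Q|P_t)$ over $\{J(Q)\ge x\}$ if $x\ge J_\infty(t)$, and over $\{J(Q)\le x\}$ otherwise. The *signed root* and the *entropy band* of radius $r$ are
$$R_N^J(t)=\operatorname{sgn}\big(J_N(t)-J_\infty(t)\big)\sqrt{2N\,\mathcal I_t(J_N(t))},\qquad B_t^J(r)=\{x:2N\mathcal I_t(x)\le r^2\}.$$

The signed root is a nondecreasing function of $J_N(t)$. The next lemma shows how to compute the band.

**Lemma 3.** There are $u_0>0$ and a smooth function $b(u,p)$ on $[-u_0,u_0]\times\mathcal P$, strictly increasing in $u$, such that $\mathcal I_t(b(u,p(t)))=u^2/2$. Hence
$$B^J_t(r)=\big[b(-r/\sqrt N,p(t)),\ b(r/\sqrt N,p(t))\big],\qquad 0\le r<u_0\sqrt N.$$
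Here $b(u,p)=J(Q)$, where $dQ/dP_p\propto e^{\theta\psi_Q}$ and $\theta$, of the sign of $u$, is fixed by $\mathrm{KL}(Q|P_p)=u^2/2$. Moreover, uniformly in $t$,
$$b(u,p(t))=J_\infty(t)+\sigma_t(u+\beta_tu^2)+O(|u|^3),\qquad\beta_t=\frac{P_t\psi_t^3+3J_t''}{6\sigma_t^3},\tag{2}$$
where $J''_t$ is the second derivative of $s\mapsto J((1+s\psi_t)P_t)$ at $0$.

*Proof.* See Appendix.

We begin with a single date.

**Proposition 4.** Uniformly in $t\ge0$ and $0\le r\le c\sqrt N$,
$$\mathbb P\big(\pm R_N^J(t)>r\big)=\bar\Phi(r)\Big(1+O\Big(\frac{1+r}{\sqrt N}\Big)\Big).\tag{3}$$
Consequently,
$$\sup_{t,x}\Big|\mathbb P\Big(\sqrt N\,\frac{J_N(t)-J_\infty(t)}{\sigma_t}\le x\Big)-\Phi(x)\Big|\le \frac C{\sqrt N}.$$

*Proof.* See Appendix.

**Remark 5.** Let $\mathbb V_*$ denote variance among the poor. Formula (1) gives $\sigma_H^2=H(1-H)$ and
$$\sigma_I^2=\frac{\mathbb V_*(Y)}{y_p^2H},\qquad\sigma_G^2=\frac{\mathbb V_*(\Delta(Y)-GY)}{\bar y^2H},\qquad\sigma_S^2=\frac{(1-H)S^2}H+\frac{H\,\mathbb V_*(\Delta(Y)-Y)}{y_p^2}.$$
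These are the usual delta-method variances. They replace those in parts (ii)–(iv) of Proposition 5 of DDR, whose proof substitutes a limit for a random centring inside an expression multiplied by $\sqrt N$. The variance stated there for $I$ is too large by $(1-H)(1-I)^2/H$. The one for $S$ omits the positive second term above, and the one for $G$ ignores the fluctuation of the denominator.

We now turn to the main result. Fix $\eta>0$. Let $(J_k,t_k)$, $1\le k\le m$, be distinct pairs of an index and a date, where any two dates are equal or at least $\eta$ apart. Put $R_k=R_N^{J_k}(t_k)$. Let $Z$ be the centred Gaussian vector whose covariance matrix is the correlation matrix of the variables $\psi^{J_k}_{t_k}(Y_1(t_k))$.

**Theorem 6.**

(i) For all $N\ge2$, all $m\ge1$ and all such pairs,
$$\sup_{A}\big|\mathbb P(R\in A)-\mathbb P(Z\in A)\big|\le C\,\frac{\sqrt{\log m}+(\log N)^{3/2}}{\sqrt N},\tag{4}$$
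where $A$ ranges over all products of $m$ intervals.

(ii) If $\mu=\pi$ and all $J_k=H$, the left side of (4) is at least $c\sqrt{(\log m)/N}$ whenever $N$ is large and $(\log N)^3\le\log m\le cN$.

*Proof.* See Appendix.

Let $z_m$ be the $(1-\alpha)$-quantile of $\max_k|Z_k|$, with $\alpha\in(0,1)$ fixed.

**Corollary 7.**

(i) The bands $B^{J_k}_{t_k}(z_m)$ have simultaneous coverage $1-\alpha$, up to the error in (4). If $\log m=o(N)$, their half-widths are $(1+o(1))\sigma_{t_k}z_m/\sqrt N$ and tend to zero.

(ii) Take a single index. Let $m\to\infty$, $\log m=o(N)$ and $(2\log m)^{3/2}/\sqrt N\to s$. The simultaneous coverage of the symmetric bands $J_\infty(t_k)\pm\sigma_{t_k}z_m/\sqrt N$ tends to
$$(1-\alpha)^{\cosh(\beta_\infty s)}\qquad\text{if }s<\infty.$$
It tends to $0$ if $s=\infty$ and $\beta_\infty\ne0$.

(iii) If $\liminf(\log m)/N>0$, every family of deterministic intervals whose largest length tends to zero has simultaneous coverage tending to zero.

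*Proof.* See Appendix.

For the Headcount ratio, $\beta=(1-2H)/(6\sqrt{H(1-H)})$. Its symmetric bands therefore break down at $\log m\asymp N^{1/3}$ unless the stationary poverty rate is exactly one half. The entropy bands have the same length to first order, and they remain exact for as long as any shrinking band exists.

**Remark 8.** Under A4, the dates cannot in general fill an interval. Given the class paths, no agent changes class during some initial interval, and the income vectors at its rational dates are i.i.d. The oscillation of $I_N$ there is almost surely at least
$$\frac{n_1\delta_1+n_2\delta_2}{y_p(n_1+n_2)},$$
where $n_i$ is the size of class $i$ and $\delta_i$ is the diameter of the support of $F_i$. This ratio has a positive limit, so $I_N$ does not even converge uniformly. This is why we use A4\* in continuous time.

For a given index, define
$$\gamma=-\frac{P_\infty(\psi_\infty\mathcal L\psi_\infty)}{\sigma_\infty^2},\qquad\tau_N=\inf\{t\ge0:J_N(t)\notin B_t^J(r)\}.$$

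**Theorem 9.** Assume A4\*, and let $J\in\{H,I,G,S\}$. Then $\gamma>0$. If $r=r_N\to\infty$ and $r=o(\sqrt N)$, then
$$2\gamma r^2\bar\Phi(r)\,\tau_N\xrightarrow{\ \text{law}\ }\mathrm{Exp}(1).$$
In particular, let $T\to\infty$ with $\log T=o(N)$, and let $r$ be the largest root of $2\gamma Tr^2\bar\Phi(r)=-\log(1-\alpha)$. Then
$$\mathbb P\big(J_N(t)\in B^J_t(r)\text{ for all }t\in[0,T]\big)\to1-\alpha.$$

*Proof.* See Appendix.

The Headcount ratio depends only on the classes. For it, Theorem 9 therefore holds under the original assumption A4 as well, with
$$\gamma=\frac{\pi_1\Lambda_{13}+\pi_2\Lambda_{23}}{(\pi_1+\pi_2)\pi_3}.$$
By Corollary 7(iii), the condition $\log T=o(N)$ cannot be relaxed for shrinking bands.

## 3. Numerical application

We evaluate the formulas at the rounded estimates that DDR report for $N=914$ Italian households. The figures illustrate the asymptotic results and are not simulated coverages.

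Pooling the two poor classes in their Table 3 gives $H\approx0.082$. Among the poor, the mean income is about 3773 euro and the standard deviation is about 1313 euro. By Remark 5, the original interval for the Income-gap ratio is about 2.9 times too wide at these values.

Their generator gives a stationary Headcount ratio of $5.74\%$, with $\beta_\infty\approx0.63$ and $\gamma\approx0.35$ per year. For this index,
$$\mathcal I(x)=x\log\frac xH+(1-x)\log\frac{1-x}{1-H}.$$
In the stationary regime, the nominal 95% bands are as follows.

| Dates covered | $r$ | Entropy band (%) | Symmetric band (%) |
|---|---|---|---|
| One date | 1.96 | 4.30 to 7.31 | 4.23 to 7.25 |
| All times in 100 years | 3.90 | 3.00 to 8.98 | 2.74 to 8.74 |

Covering a century roughly doubles the width. It also moves the entropy band about four times as far from the symmetric one.

## 4. Conclusion

The one-date confidence sets of DDR extend to asymptotically exact bands on every horizon where shrinking bands are possible. The extension requires the correct variances and an asymmetric shape, which relative entropy provides.

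We have not shown that the term $(\log N)^{3/2}$ in (4) is necessary, and Theorem 9 has no convergence rate. The effect of estimating $\mu$, $\Lambda$ and the $F_i$ also remains to be studied.

## Appendix. Mathematical proofs

Let $\|Q-Q'\|$ be the Kolmogorov distance, and let $|f|_v$ be the sum of $\sup|f|$ and the total variation of $f$. Then $|(Q-Q')f|\le|f|_v\|Q-Q'\|$. Put $K_t=\sqrt N\|\hat P_t-P_t\|$.

Besides the Berry–Esseen theorem and Pinsker's inequality, we use four known results.

* **DKW** (Massart, 1990). The empirical law $\hat Q$ of $n$ independent draws from $Q$ satisfies $\mathbb P(\sqrt n\|\hat Q-Q\|\ge x)\le2e^{-2x^2}$.
* **Bernstein.** If $\xi_h$ are i.i.d., centred, bounded by $B$ and of variance at most $v$, then $\mathbb P(N^{-1/2}\sum_h\xi_h\ge x)\le\exp\{-x^2/(2v+2Bx/(3\sqrt N))\}$.
* **Rectangle bound** (Chernozhukov et al., 2026a, Theorem 1; see also 2026b, equation (1.2)). Let $\xi_h\in\mathbb R^m$ be i.i.d. and centred, with coordinates of unit variance bounded by $B$. The probabilities of any rectangle under $N^{-1/2}\sum_h\xi_h$ and under the centred Gaussian law with the same covariance differ by at most $CB(\log em)^{3/2}/\sqrt N$. The covariance may be singular.
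* **Nazarov** (Chernozhukov, Chetverikov and Kato, 2017). For a centred Gaussian vector in $\mathbb R^m$ with unit variances, moving every face of a rectangle by at most $\zeta$ changes its probability by at most $C\zeta\sqrt{\log em}$.

### Two auxiliary lemmas

Call $Q$ *regular* if $\|Q-P_p\|\le c_0$ for some $p\in\mathcal P$. Here $c_0$ is small enough that $H(Q)$ and $a(Q)$ are bounded below.

**Lemma A1.** For regular $Q,Q'$ and any law $Q''$, we have $Q\psi_Q=0$, $|\psi_Q|_v\le C$, $|\psi_Q-\psi_{Q'}|_v\le C\|Q-Q'\|$ and
$$|J(Q'')-J(Q)-Q''\psi_Q|\le C\|Q''-Q\|^2.\tag{A.1}$$
Under each $P_p$ with $p\in\mathcal P$, the four influence functions have variances at least $c$ and pairwise correlations in $[-1+c,1-c]$.

*Proof.* The functionals $H$ and $a$ integrate fixed functions of bounded variation. Let $k_Q(y)=\iota(y)\int|y-x|\iota(x)\,dQ(x)$. On $(0,y_p)$, its derivative is $Q[0,y)-Q(y,y_p]$ almost everywhere. Hence $|k_{Q''}-k_Q|_v\le C\|Q''-Q\|$. Also
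$$d(Q'')-d(Q)=2(Q''-Q)k_Q+(Q''-Q)(k_{Q''}-k_Q),$$
and the last term is $O(\|Q''-Q\|^2)$.

Each index is a smooth function of $(H,a,d)$ where $H,a>0$. The chain rule gives (1) and the bounds on $\psi_Q$. Taylor's formula gives (A.1) for small $\|Q''-Q\|$. For other $Q''$, (A.1) follows from $0\le J\le1$.

The income law among the poor has at least three support points. The function $\Delta$ is convex, and its second derivative is twice that law. So $\Delta$ does not agree with an affine function on the support. Hence no function in (1) vanishes almost surely, and neither $\psi^I,\psi^G$ nor $\psi^H,\psi^S$ are proportional. On $\mathcal C_3$ the first pair vanishes and the second does not, which excludes proportionality across the pairs. Compactness of $\mathcal P$ gives the uniform bounds. ∎

**Lemma A2.** There is $\rho<1$ with the following property, for every $N$. If $t-s\ge n\eta$, any square-integrable function of the incomes up to time $s$ and any such function of the incomes from time $t$ onwards have absolute correlation at most $\rho^n$.

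*Proof.* Starting from any class, an agent has positive probability of changing class at least once and being in class $j$ after time $\eta$. On that event its income has law $F_j$. So for $t-s\ge\eta$, its transition kernel $T$ satisfies $T(y,\cdot)\ge\varepsilon\sum_jF_j\ge\varepsilon P_t$, with a fixed $\varepsilon\in(0,1)$.

Write $T=\varepsilon P_t+(1-\varepsilon)T'$, so that $P_sT'=P_t$. By Jensen's inequality, $T$ has norm at most $\rho=1-\varepsilon$ from the centred functions in $L^2(P_t)$ to $L^2(P_s)$.

The operator $T^{\otimes N}$ preserves the orthogonal Hoeffding decomposition, and its norm on a component involving $j\ge1$ agents is at most $\rho^j$. Thus the same bound $\rho$ holds for the whole economy (Witsenhausen, 1975). Composing $n$ kernels and using the Markov property proves the claim. ∎

### Proof of Lemma 3

Let $P=P_p$. For a bounded Borel function $f$, let $Q^f$ have density $e^f/Pe^f$ with respect to $P$. Near $f=0$, the map $(f,p)\mapsto\psi_{Q^f}$ is smooth into the Banach space of bounded Borel functions. Indeed, it is built from the exponential, bounded multilinear maps and division by positive scalars.

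The implicit function theorem and compactness give a smooth solution $f(\theta,p)$ of $f=\theta\psi_{Q^f}$ for $|\theta|\le\theta_0$ and $p\in\mathcal P$. Call the resulting law $Q_\theta$, and put $D_\theta=\mathrm{KL}(Q_\theta|P)$. Since $Q_\theta\psi_{Q_\theta}=0$,
$$dQ_\theta/dP=\exp(\theta\psi_{Q_\theta}+D_\theta).\tag{A.2}$$

Expand this density as $1+\theta\psi+\theta^2g+O(|\theta|^3)$, where $\psi=\psi_P$ and $Pg=0$. With $\sigma^2=P\psi^2$,
$$J(Q_\theta)=J(P)+\theta\sigma^2+\theta^2\big(P(g\psi)+J''/2\big)+O(|\theta|^3),$$
$$D_\theta=\theta^2\sigma^2/2+\theta^3\big(P(g\psi)-P\psi^3/6\big)+O(\theta^4).$$
So $u=\operatorname{sgn}(\theta)\sqrt{2D_\theta}=\sigma\theta+O(\theta^2)$ is a smooth change of variable near $0$. Define $b(u,p)=J(Q_\theta)$. With $z=(J(Q_\theta)-J(P))/\sigma$, the two expansions give $u^2/2=z^2/2-\beta z^3+O(z^4)$, which is (2).

Finally, let $\mathrm{KL}(Q|P)<\infty$. By (A.2), Pinsker's inequality and (A.1),
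$$\begin{aligned}
\mathrm{KL}(Q|P)-D_\theta&=\mathrm{KL}(Q|Q_\theta)+\theta\,Q\psi_{Q_\theta}\\
&\ge(2-C|\theta|)\|Q-Q_\theta\|^2+\theta\big(J(Q)-J(Q_\theta)\big).
\end{aligned}$$
For small $\theta_0$ the first term on the right is nonnegative. Hence $Q_\theta$ attains the infimum in Definition 2. ∎

Lemmas A1 and 3 give a linearisation that we use below. Let $X(t)=\sqrt N\hat P_t\psi_t/\sigma_t$. For $r\le c\sqrt N$,
$$|R_N^J(t)-X(t)|\le Cr^2/\sqrt N\quad\text{on }\{K_t\le r\},\qquad\mathbb P(K_t>r)\le2e^{-2r^2}.\tag{A.3}$$
In particular, $R\to Z$ in law when the pairs $(J_k,t_k)$ are fixed.

### Proof of Proposition 4

We treat the upper tail, since the lower one is symmetric. We may take $N\ge2$. Let $u=r/\sqrt N$, and let $Q=Q_\theta$ correspond to $u$ as above. Put
$$W=\sum_h\psi_Q(Y_h(t)),\qquad V=N\|\hat P_t-Q\|^2.$$
By (A.2),
$$\mathbb P(R_N^J(t)>r)=e^{-r^2/2}\,\mathbb E_Q\big[e^{-\theta W};\,J(\hat P_t)>J(Q)\big],\tag{A.4}$$
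where $\mathbb E_Q$ refers to $N$ independent incomes with law $Q$. By (A.1), the events $\{J(\hat P_t)>J(Q)\}$ and $\{W>0\}$ can differ only on $\{|W|\le CV\}$.

Split the sample into two parts, each of size at least $N/3$. If $V\ge j$, the empirical law of one part is at distance at least $\sqrt{j/N}$ from $Q$. For each part, DKW bounds this probability by $2e^{-2j/3}$. Condition on that part and apply Berry–Esseen to the other. This gives
$$\mathbb P_Q(|W|\le w,\ V\ge j)\le C(1+w)e^{-2j/3}/\sqrt N.$$
Therefore, if $c$ and hence $\theta$ are small enough,
$$\mathbb E_Q\big[e^{\theta|W|};|W|\le CV\big]\le\sum_{j\ge0}e^{C\theta(j+1)}\,\mathbb P_Q\big(|W|\le C(j+1),\,V\ge j\big)\le\frac C{\sqrt N}.$$

The function $w\mapsto e^{-\theta w}\mathbf 1\{w>0\}$ has total variation at most $2$. By Berry–Esseen again, the expectation in (A.4) equals $\omega(x)+O(N^{-1/2})$, where
$$\omega(x)=e^{x^2/2}\bar\Phi(x),\qquad x=\theta\,(NQ\psi_Q^2)^{1/2}=r(1+O(u)).$$
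Since $|\omega'(x)|\le C(1+x)^{-2}$, we have $\omega(x)=\omega(r)+O(N^{-1/2})$. Since $\omega(r)\ge c/(1+r)$, formula (3) follows.

For $|x|\le c\sqrt N$, (2) shows that the standardised threshold $x$ corresponds to the signed radius $x+O(x^2/\sqrt N)$. This shift changes $\Phi$ by $O(N^{-1/2})$, so (3) gives the last assertion in this range. Monotonicity extends it to all $x$. ∎

### Proof of Theorem 6

Order the coordinates by date, and let $X_k$ be the linear statistic associated with $R_k$ in (A.3). By Lemmas A1 and A2, after enlarging $\rho<1$,
$$|\operatorname{Corr}(X_j,X_k)|\le\rho\qquad(j\ne k).$$
At most four coordinates share a date. So if $E$ is determined by the coordinates up to $j$, and $E'$ by those from $k>j$ onwards, Lemma A2 gives
$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le Ce^{-c(k-j)}.\tag{A.5}$$
Letting $N\to\infty$, the same bound holds for rectangle events of $Z$.

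**Lemma A3.** Let $A=\prod_k[-r_k^-,r_k^+]$ with $1\le r_*\le r_k^\pm\le r^*\le c\sqrt N$. Put
$$E_k=\{R_k\notin[-r_k^-,r_k^+]\},\qquad q_k=\mathbb P(E_k),\qquad\bar q_k=\bar\Phi(r_k^-)+\bar\Phi(r_k^+).$$
Then $\bar q_k/2\le q_k\le2\bar q_k$, and
$$\Big|\mathbb P(R\in A)-\prod_k(1-q_k)\Big|\le Ce^{-\kappa r_*^2},\tag{A.6}$$
$$\Big|\prod_k(1-q_k)-\prod_k(1-\bar q_k)\Big|\le Cr^*/\sqrt N,\tag{A.7}$$
$$\Big|\mathbb P(Z\in A)-\prod_k(1-\bar q_k)\Big|\le Ce^{-\kappa r_*^2}.\tag{A.8}$$
The last inequality needs no upper bound on the radii.

*Proof.* The comparison of $q_k$ with $\bar q_k$ is (3). By telescoping, the left side of (A.7) is at most
$$C\frac{r^*}{\sqrt N}\Big(\sum_k\bar q_k\Big)\exp\Big(-\frac12\sum_k\bar q_k\Big),$$
which proves (A.7). Inequality (A.8) follows from (A.6) and (A.7) by letting $N\to\infty$ with $A$ fixed. It remains to prove (A.6).

Let $r_k=\min(r_k^-,r_k^+)$. For $j\ne k$, let $s'\le s$ be the numbers $r_j,r_k$ in increasing order. On $E_j\cap E_k\cap\{K_{t_j},K_{t_k}\le s'\}$, (A.3) shows that one of the four sums $\pm X_j\pm X_k$ is at least $2s'(1-Cs'/\sqrt N)$. Each sum has variance at most $2+2\rho$.

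Fix $\lambda\in(1/2,1/(1+\rho))$. For small $c$, Bernstein's inequality and DKW give $\mathbb P(E_j\cap E_k)\le Ce^{-\lambda s'^2}$. This probability is also at most $Ce^{-s^2/2}$, by (3). Both bounds hold for $q_jq_k$ too. A weighted geometric mean of the bounds gives $\lambda'\in(1/2,1)$ and $\varepsilon>0$ such that
$$\mathbb P(E_j\cap E_k)+q_jq_k\le C\exp(-\lambda's'^2-\varepsilon s^2).\tag{A.9}$$

Let $v_k$ be the probability that none of $E_1,\dots,E_k$ occurs, with $v_k=1$ for $k\le0$. Choose $L_k=\lceil Cr_k^2\rceil$ so that (A.5) at distance $L_k$ is $O(e^{-r_k^2})$. Dropping the constraints numbered $j\in(k-L_k,k)$ gives
$$|v_k-(1-q_k)v_{k-1}|\le Ce^{-r_k^2}+\sum_{k-L_k<j<k}\big(\mathbb P(E_j\cap E_k)+q_jq_k\big).$$
In this sum $k-j\le Cs^2$. By (A.9), each term is therefore at most $Ce^{-c(k-j)}(e^{-\lambda'r_j^2}+e^{-\lambda'r_k^2})$. Summing over $k$ and using $q_k\ge ce^{-r_k^2/2}/r_k$, we find
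$$\Big|v_m-\prod_k(1-q_k)\Big|\le C\sum_ke^{-\lambda'r_k^2}\le Ce^{-\kappa r_*^2}\sum_kq_k.$$

If $\sum_kq_k\le r_*^2+1$, this is (A.6) with a smaller $\kappa$. Otherwise, delete coordinates until the sum lies in $(r_*^2,r_*^2+1]$. Both quantities in (A.6) increase under deletion. Afterwards both are at most $e^{-r_*^2}+C(r_*^2+1)e^{-\kappa r_*^2}$, so (A.6) holds in this case too. ∎

*Part (i).* Choose $M\ge4$ with $\kappa M\ge1$, and put
$$r_0^2=M\log N,\qquad r_1^2=r_0^2+2\log m.$$
We may assume that $N$ is large and $r_1\le c\sqrt N$, since otherwise (4) is trivial. Closed rectangles suffice, because the marginals of $Z$ are continuous. By (3), both vectors leave $[-r_1,r_1]^m$ with probability $O(1/N)$. We may thus assume that every side of $A$ lies in $[-r_1,r_1]$.

Call a coordinate *wide* if its side contains $[-r_0,r_0]$, and *narrow* otherwise. For a set $\mathcal S$ of coordinates, let $P_R(\mathcal S)$ and $P_Z(\mathcal S)$ be the probabilities that $R$ and $Z$ satisfy the constraints in $\mathcal S$. We first settle two special cases.

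(a) If all coordinates of $\mathcal S$ are wide, Lemma A3 gives $|P_R(\mathcal S)-P_Z(\mathcal S)|\le Cr_1/\sqrt N$.

(b) Suppose $|\mathcal S|\le N^{M+4}$. Apply (A.3) with $r^2=(M+5)\log N$. Outside an event of probability $O(1/N)$,
$$\max_{k\in\mathcal S}|R_k-X_k|\le C(\log N)/\sqrt N.$$
The rectangle bound and Nazarov's inequality then give $|P_R(\mathcal S)-P_Z(\mathcal S)|\le C(\log N)^{3/2}/\sqrt N$.

Now consider the general case. Suppose there are more than $N^M$ narrow coordinates. Enlarge each of their sides to $[-r_1,r_0]$ or $[-r_0,r_1]$, and drop the other constraints. Since $N^M\bar\Phi(r_0)\ge N$ for large $N$, Lemma A3 shows that both probabilities in (4) are $O(r_1/\sqrt N)$. The same holds if the sum of $\bar q_k$ over the wide coordinates exceeds $N$. We may exclude these two cases and, by (a), the case of no narrow coordinate.

Choose $L=\lceil C\log N\rceil$ so that (A.5) at distance $L$ is at most $N^{-M-1}$. Let $\delta(k)$ be the distance from $k$ to the nearest narrow coordinate. The $N^2$ layers
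$$\{k:iL<\delta(k)\le(i+1)L\},\qquad0\le i<N^2,$$
are disjoint and contain only wide coordinates. One of them has $\sum\bar q_k\le1/N$. Deleting it changes both probabilities by $O(1/N)$.

What remains is $\mathcal S_1=\{\delta\le iL\}$ and $\mathcal S_2=\{\delta>(i+1)L\}$. These sets alternate in at most $2N^M+1$ runs, and consecutive runs are more than $L$ apart. Apply (A.5) between successive runs of $\mathcal S_1$, of $\mathcal S_2$ and of their union. This gives
$$P_R(\mathcal S_1\cup\mathcal S_2)=P_R(\mathcal S_1)P_R(\mathcal S_2)+O(1/N),$$
and likewise for $Z$. Finally, $|\mathcal S_1|\le N^M(2N^2L+1)\le N^{M+4}$, and $\mathcal S_2$ is wide. Cases (b) and (a) yield (4).

*Part (ii).* Let $r$ solve $2m\bar\Phi(r)=1$, so that $r\asymp\sqrt{\log m}$. For $x\in[r,r+c_1/\sqrt N]$ with $c_1$ small, each of the two numbers $Nb(\pm x/\sqrt N,\pi)$ is strictly monotone in $x$ and varies by less than $1$. Since $NH_N(t)$ is an integer, $\mathbb P(\max_k|R_k|\le x)$ is constant on a subinterval of length $c_1/(4\sqrt N)$.

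On this subinterval $m\bar\Phi(x)\asymp1$, so $(1-2\bar\Phi(x))^m$ has derivative at least $cr$. By (A.8), $\mathbb P(\max_k|Z_k|\le x)$ increases there by at least $cr/\sqrt N-Ce^{-\kappa r^2}$. The last term is negligible when $\log m\ge(\log N)^3$. The difference between the two distribution functions is therefore at least $c\sqrt{(\log m)/N}$ at one endpoint. ∎

### Proof of Corollary 7

Part (i) follows from (4), (2) and $z_m=O(\sqrt{\log 2m})$.

For (ii), write $z=z_m$. By (A.8), $z\to\infty$ and $2m\bar\Phi(z)\to-\log(1-\alpha)$, so $z^2\sim2\log m$. By (2), the symmetric band corresponds to the radii
$$r_k^\pm=z\mp\beta_{t_k}z^2/\sqrt N+O(z^3/N).$$
Thus, uniformly in $k$,
$$\bar q_k=\bar\Phi(z)\sum_\pm\exp\big(\pm\beta_{t_k}z^3/\sqrt N+O(z^4/N)+o(1)\big).$$
The numbers $\beta_{t_k}$ are bounded. They tend to $\beta_\infty$ as $k\to\infty$, because $t_k\ge(k-1)\eta$.

If $s<\infty$, it follows that $\max_k\bar q_k\to0$ and $\sum_k\bar q_k\to-\log(1-\alpha)\cosh(\beta_\infty s)$. If $s=\infty$ and $\beta_\infty\ne0$, the sum diverges, because $z^4/N=o(z^3/\sqrt N)$. Apply (A.6) and (A.7).

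For (iii), take $r=c_1\sqrt N$ with $c_1$ so small that $m\bar\Phi(r)\to\infty$. By (A.6), the bands of radius $r$ have coverage tending to zero. By (2), they contain a neighbourhood of fixed size of each limit value.

Suppose that shrinking intervals had coverage bounded away from zero along a subsequence. By Proposition 4, they would lie uniformly within $o(1)$ of the limit values, and hence inside these bands. This is a contradiction. ∎

### Proof of Theorem 9

Write $\psi=\psi_\infty$, $\sigma=\sigma_\infty$, $u=r/\sqrt N\to0$, $q=\bar\Phi(r)$ and $e_t=|p(t)-\pi|$. For $y\in\mathcal C_i$, set
$$\Gamma f(y)=\sum_j\lambda_{ij}\int(f(y')-f(y))^2dF_j(y').$$
Then $|\mathcal Lf|_v\le C|f|_v$ and $|\Gamma f|_v\le C|f|_v^2$. Since $P_\infty\mathcal L=0$, we have $P_\infty\Gamma\psi=2\gamma\sigma^2$. If this were zero, irreducibility would make $\psi$ almost surely constant, contrary to Lemma A1. So $\gamma>0$.

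Define
$$U^\pm(t)=\pm\frac{r\sqrt N}\sigma\big(J_N(t)-b(\pm u,p(t))\big).$$
The index is outside the band exactly when $U^+>0$ or $U^->0$. By (2), $U^++U^-\le-cr^2$.

*Step 1: one-date tails.* For fixed real $v$, the event $\{U^\pm(t)>v\}$ is $\{\pm R_N^J(t)>r'\}$ with $r'=r+v(\sigma/\sigma_t+o(1))/r$. By (3), its probability is at most $C_vq$ for all $t\ge0$, and
$$\mathbb P(U^\pm(t)>v)=q\,(e^{-v}+o(1))\qquad\text{uniformly in }t\ge r.\tag{A.10}$$

*Step 2: the generator.* Let $\phi$ be bounded with three bounded derivatives, and let $U$ be either of $U^\pm$. The economy jumps at total rate $O(N)$. By Dynkin's formula, $\phi(U(t))-\int_0^t\mathcal A\phi(U)\,ds$ is a martingale, where $\mathcal A$ is the space-time generator of the economy.

Suppose $\hat P=\hat P_t$ is regular, and put $\hat\psi=\psi_{\hat P}$. By (A.1), changing one income from $y$ to $y'$ changes $U^\pm$ by
$$\pm(u/\sigma)(\hat\psi(y')-\hat\psi(y))+O(u/N).$$
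Taylor's formula gives
$$\mathcal A\phi(U)=\mathfrak b\,\phi'(U)+\mathfrak a\,\phi''(U)+O\Big(r^2u\sup_{|v-U|\le1}|\phi'''(v)|\Big),\tag{A.11}$$
where
$$\mathfrak a=\frac{r^2}{2\sigma^2}\hat P\Gamma\hat\psi+O(u^2),\qquad\mathfrak b=\pm\frac{r\sqrt N}\sigma\Big(\hat P\mathcal L\hat\psi-\frac d{dt}b(\pm u,p(t))\Big)+O(u).$$

The smooth function $b(u,p)-J(P_p)$ vanishes at $u=0$, so its gradient in $p$ is $O(|u|)$. Also $|p'(t)|\le Ce_t$. Hence
$$\frac d{dt}b(\pm u,p(t))=P_t\mathcal L\psi_t+O(ue_t).$$
Using $P_\infty\mathcal L=0$, we have
$$\hat P\mathcal L\hat\psi-P_t\mathcal L\psi_t=(\hat P-P_t)\mathcal L\psi_t+(\hat P-P_\infty)\mathcal L(\hat\psi-\psi_t).$$
Lemma A1 now gives
$$\mathfrak b=\pm\frac{r\sqrt N}\sigma(\hat P-P_t)\mathcal L\psi+O\Big(rK_t\Big(\frac{K_t}{\sqrt N}+e_t\Big)+r^2e_t+u\Big).\tag{A.12}$$

If $\hat P$ is not regular, then $K_t>c_0\sqrt N$, and trivially $|\mathcal A\phi(U)|\le C_\phi N$. So in all cases, and by DKW,
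$$|\mathcal A\phi(U)|\le C_\phi(r^2+K_t^2),\qquad\mathbb E[r^2+K_t^2;\,K_t>r]\le Cr^2e^{-2r^2}.\tag{A.13}$$

*Step 3: a crude bound.* Take $\phi\ge0$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. On $\{K_t\le r\}$, $\mathcal A\phi(U)$ vanishes unless $U>-2$. Apply Dynkin's formula to $\phi(U^+)+\phi(U^-)$, stopped at the first exit after $t_0$. Step 1 and (A.13) give, for all $t_0,\ell\ge0$,
$$\mathbb P\big(\text{exit during }[t_0,t_0+\ell)\big)\le C(1+r^2\ell)q.\tag{A.14}$$

*Step 4: the drift near the boundary.* Let $t\ge r$, and put
$$\chi=(\mathcal L\psi+\gamma\psi)/\sigma,\qquad X=\sqrt N(\hat P-P_t)\psi/\sigma,\qquad X'=\sqrt N(\hat P-P_t)\chi.$$
The definition of $\gamma$ gives $P_\infty(\psi\chi)=0$. On $\{K_t\le r\}$, formulas (A.1), (2) and (A.12) yield, uniformly,
$$U^\pm=\pm rX-r^2+o(r^2),\qquad\mathfrak a=\gamma r^2+o(r^2),\qquad\mathfrak b=-\gamma r^2-\gamma U^\pm\pm rX'+o(r^2).\tag{A.15}$$

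Fix a small $\delta>0$. For $\delta'\in(0,\delta)$, define
$$\mathcal B_t=\{K_t>r\}\cup\{\max(U^+,U^-)\ge-\delta'r^2,\ |X'|>\delta r\}.$$
On $\mathcal B_t\cap\{K_t\le r\}$, for any $\lambda>0$, one of the four sums $\pm X\pm\lambda X'$ is at least $(1-2\delta'+\lambda\delta)r$. Each sum has variance $1+\lambda^2P_\infty\chi^2+o(1)$.

Choose $\lambda$ so that $(1+\lambda\delta)^2>1+\lambda^2P_\infty\chi^2$, and then choose $\delta'$ small enough. Since $r=o(\sqrt N)$, Bernstein's inequality and (A.13) give
$$\mathbb E[r^2+K_t^2;\mathcal B_t]\le Cr^2e^{-(1+\delta')r^2/2}=o(r^2q).\tag{A.16}$$
Outside $\mathcal B_t$, if $-\delta'r^2\le U\le2$, then $\mathfrak b=-\gamma r^2+O(\delta r^2)$ by (A.15).

*Step 5: the sharp bound on a block.* Let $\ell=r^4$, $t_0\ge r$ and $t_1=t_0+\ell$. Let $\tau'$ be the first exit time from $t_0$ onwards, and put $w=\mathbb P(\tau'<t_1)$. We claim that, uniformly in $t_0$,
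$$w=(1+o(1))\,2\gamma r^2q\ell.\tag{A.17}$$

Fix $\nu\in(1/2,2)$ with $\nu\ne1$, and let $\epsilon=\operatorname{sgn}(\nu-1)$. Take a smooth positive $\phi$ that equals $e^{\nu v}$ for $v\le0$ and is constant for $v\ge1$. Put $g=(\phi'-\phi'')\mathbf 1_{(0,\infty)}$. Since $(\phi'e^{-v})'=(\phi''-\phi')e^{-v}$,
$$\int_0^\infty g(v)e^{-v}dv=\phi'(0)=\nu.$$
By (A.10), $\mathbb Eg(U(t))=q(\nu+o(1))$ uniformly in $t\ge r$.

Outside $\mathcal B_t$, (A.11) and Step 4 give the following for large $N$.

* If $U<-\delta'r^2$, then $|\mathcal A\phi(U)|\le C_\nu r^2e^{-\delta'r^2/2}$.
* If $-\delta'r^2\le U\le0$, then $\mathcal A\phi(U)=r^2e^{\nu U}\big(\gamma\nu(\nu-1)+O_\nu(\delta)\big)$. This has sign $\epsilon$ when $\delta$ is small.
* If $0<U\le2$, then $\mathcal A\phi(U)=-\gamma r^2g(U)+O_\nu(\delta r^2)$.
* If $U>2$, then $\mathcal A\phi(U)=g(U)=0$.

Together with (A.13), these imply
$$\epsilon\big(\mathcal A\phi(U)+\gamma r^2g(U)\big)\ge-C_\nu\Big(\delta r^2\mathbf 1\{U>0\}+r^2e^{-\delta'r^2/2}+(r^2+K_t^2)\mathbf 1_{\mathcal B_t}\Big).\tag{A.18}$$

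Let $V=\phi(U^+)+\phi(U^-)$. Optional stopping gives
$$\mathbb E[V(t_1)-V(\tau');\,\tau'<t_1]=\mathbb E\int_{\tau'\wedge t_1}^{t_1}\mathcal AV\,dt.\tag{A.19}$$

Consider first the left side. We have $\mathbb P(\tau'=t_0)=O(q)$ by Step 1. By DKW, the expected number of jumps from non-regular states during the block is at most $CN\ell e^{-2c_0^2N}=o(q)$. Outside these two events, one of $U^\pm(\tau')$ lies in $[0,Cu]$ and the other is at most $-cr^2$. So $V(\tau')=1+o(1)$ there.

For each fixed $v>0$, Step 1 also gives
$$\mathbb E[V(t_1);\tau'<t_1]\le2e^{-v/2}w+C_{\nu,v}\,q.$$
Thus the left side of (A.19) equals $-w+o(w)+o(r^2q\ell)$.

On the right side, $g(U^\pm)$ vanishes on $[t_0,\tau')$. Its integral may therefore be taken over the whole block:
$$\mathbb E\int_{\tau'\wedge t_1}^{t_1}\gamma r^2\big(g(U^+)+g(U^-)\big)dt=2\gamma r^2q\ell\,(\nu+o(1)).$$
The three error terms in (A.18) contribute $O_\nu(\delta r^2q\ell)$, $o(w)$ and $o(r^2q\ell)$, respectively. For the second we use $r^2\ell e^{-\delta'r^2/2}\to0$, and for the third we use (A.16). Hence
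$$\epsilon\,(2\gamma\nu r^2q\ell-w)\ge-(C_\nu\delta+o(1))\,r^2q\ell-o(w).$$
This is an upper bound on $w$ when $\nu>1$ and a lower bound when $\nu<1$. Let $N\to\infty$, then $\delta\to0$, then $\nu\to1$ from either side. This proves (A.17).

*Step 6: conclusion.* Fix $x>0$ and let $T=x/(2\gamma r^2q)$. Divide $[0,T)$ into $n\sim T/r^4$ blocks of length $r^4$, each preceded by a gap of length $r^3$, and a remainder shorter than $r^3+r^4$.

By (A.14), an exit in a gap or in the remainder has probability $O(nr^5q+r^6q)=o(1)$. By Lemma A2, the probability of no exit in any block differs from the product of the block probabilities by at most $n\rho^{\lfloor r^3/\eta\rfloor}$. This tends to zero because $n\le Ce^{r^2}$. Finally, (A.17) gives
$$\mathbb P(\tau_N\ge T)=\big(1-(1+o(1))\,2\gamma r^6q\big)^n+o(1)\to e^{-x}.$$

The radius in the last assertion of the theorem satisfies $r^2\sim2\log T$. It therefore tends to infinity and is $o(\sqrt N)$, and the coverage statement follows. ∎
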